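# Optimal Weak Coresets and Data Selection for PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to scale up principal components analysis (PCA) is to keep a few data points, reweight them, and run PCA on those alone. To come within a factor $1+\varepsilon$ of the best rank-$k$ reconstruction error, $O(k/\varepsilon^2)$ points are known to suffice and $\Omega(k/\varepsilon)$ are known to be necessary. This leaves two questions:

(i) How many points are needed if the subset must identify the near-optimal subspaces and report their loss?

(ii) Do $O(k/\varepsilon)$ points suffice if only the returned subspace matters, as is the case for the solution of a least-squares regression?

We show that the answer to (i) is $\Theta(\min\{k/\varepsilon^2,(k/\varepsilon)^{4/3}\})$ for all $k$ and $\varepsilon$. The construction is deterministic. The answer to (ii) is no: $\Omega(\min\{k/\varepsilon^2,k^{3/2}/\varepsilon\})$ points are needed, and this is tight for $k\ge\varepsilon^{-2}$.

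## 1 Introduction

Data selection replaces a training set by a small weighted subset and leaves the learning rule unchanged. The subset is made of real examples, so it can be inspected, it keeps the sparsity of the data, and it can be passed to existing software. The basic question is how small it can be before the learned model gets worse on the full data. We study this question when the learning rule is PCA.

Let the data be $x_1,\dots,x_n\in\mathbb R^d$. A weighted subset is a vector $w\in\mathbb R^n_{\ge0}$, and its *size* is the number $\|w\|_0$ of nonzero weights. Write
$$M_w=\sum_i w_i\,x_ix_i^\top,\qquad M=\sum_i x_ix_i^\top .$$
We identify a linear subspace with the orthogonal projection onto it, and fix a target rank $k<d$.

**Definition 1 (Loss).** The loss of a rank-$k$ projection $Q$ on the subset $w$ is
$$\ell_w(Q)=\sum_i w_i\|x_i-Qx_i\|^2=\operatorname{tr}\big(M_w(I-Q)\big).$$
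Its minimum over $Q$ is $\ell^*_w$. We call $Q$ *$(1+\varepsilon)$-optimal for $w$* if $\ell_w(Q)\le(1+\varepsilon)\ell_w^*$. For the full data, where all $w_i=1$, we write $\ell(Q)$ and $\ell^*$.

PCA on the subset returns a minimizer of $\ell_w$, that is, the span of $k$ leading eigenvectors of $M_w$. A *strong* coreset approximates $\ell(Q)$ for every $Q$, including poor subspaces that PCA would never return. We consider two weaker requirements.

**Definition 2 (Selection and weak coreset).** Let $0<\varepsilon\le\frac12$.

(i) $w$ is an *$\varepsilon$-selection* if every minimizer $Q$ of $\ell_w$ satisfies $\ell(Q)\le(1+\varepsilon)\ell^*$.

(ii) $w$ is a *weak $\varepsilon$-coreset* if $|\ell_w(Q)-\ell(Q)|\le\varepsilon\,\ell(Q)$ for every $Q$ that is $(1+\varepsilon)$-optimal for the full data or for $w$.

A weak $\varepsilon$-coreset is a $4\varepsilon$-selection, because $(1+\varepsilon)/(1-\varepsilon)\le1+4\varepsilon$.

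> **Problem: Smallest subset for PCA**
>
> Given $k$ and $\varepsilon$, determine the smallest $m$ such that every data set has a weak $\varepsilon$-coreset (respectively, an $\varepsilon$-selection) of size at most $m$.

The subset may be chosen with full knowledge of the data and of its principal subspace.

### 1.1 Notation

The eigenvalues of $M$ are $\lambda_1\ge\dots\ge\lambda_d$, and $P$ projects onto $k$ leading eigenvectors. Thus $\ell^*=\ell(P)=\sum_{j>k}\lambda_j$. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We use $|\operatorname{tr}(AB)|\le\|A\|_2\|B\|_*$ and $\|B\|_*\le\sqrt{\operatorname{rank}B}\,\|B\|_F$. The semidefinite order is $\preceq$. Negative powers of a singular matrix are taken on its range. All implied constants are absolute.

### 1.2 Outline of Results

**A Smaller Coreset.** Every data set has a subset of size
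$$O\big(\min\{k/\varepsilon^2,\ (k/\varepsilon)^{4/3},\ d^2\}\big)$$
that is both a weak $\varepsilon$-coreset and an $\varepsilon$-selection (Theorem 6). The middle term is new. It is smaller than $k/\varepsilon^2$ whenever $k<\varepsilon^{-2}$, and for fixed $k$ it lowers the size from $\varepsilon^{-2}$ to $\varepsilon^{-4/3}$.

**Lower Bound for Selection.** On some data sets every $\varepsilon$-selection has size $\Omega(\min\{k/\varepsilon^2,k^{3/2}/\varepsilon\})$ (Theorem 9). So the optimal size is $\Theta(k/\varepsilon^2)$ for $k\ge\varepsilon^{-2}$. For smaller $k$ we do not determine it: our two bounds differ by a factor $(k\varepsilon^2)^{-1/6}$.

**Matching Lower Bound for Weak Coresets.** For weak coresets the upper bound is optimal for all $k$, all $\varepsilon$ and all $d\ge4k$ (Theorem 11). The lower bound already applies to subsets that only have to reproduce the fraction of the variance that PCA leaves unexplained.

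### 1.3 Discussion of Related Work

**Subsets that Span a Good Subspace.** Frieze, Kannan and Vempala [15] showed that the span of $O(k/\varepsilon)$ points contains a $k$-dimensional subspace with additive error $\varepsilon\operatorname{tr}M$. For relative error the right number is $\Theta(k/\varepsilon)$ [3, 11]. That subspace is found by projecting the *whole* data set onto the span, and it need not be the principal subspace of any reweighting. Only the lower bound transfers to our problem.

**PCA on the Subset.** Drineas, Kannan and Mahoney [12] obtained additive error by running PCA on $O(k/\varepsilon^2)$ rescaled samples. Cohen, Elder, Musco, Musco and Persu [8] obtained strong coresets of size $O(k/\varepsilon^2)$, and hence relative error. As far as we know, $\Omega(k/\varepsilon)$ and $O(k/\varepsilon^2)$ were the best dimension-free bounds for both parts of Definition 2. The coresets of size $O(k/\varepsilon)$ in [14] use synthetic points and an additive constant.

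**Weak Coresets and Data Selection.** The term "weak coreset" has several meanings. In [13] the loss is preserved on a set of candidate solutions, while in [6, 18] the optimal value is preserved. Definition 2(ii) takes the candidates to be the near-optimal solutions, and so it also preserves the optimal value. Definition 2(i) is the PCA case of data selection for a fixed empirical risk minimizer, which Hanneke, Moran, Shlimovich and Yehudayoff [17] study for other tasks. For least squares in $d$ variables, $O(d/\varepsilon)$ weighted points suffice [7], against $O(d/\varepsilon^2)$ for the standard strong coreset. Theorem 9 shows that PCA admits no such saving when $k$ is large.

**Sparsification.** Our construction builds on the barrier method of Batson, Spielman and Srivastava [2]. Cohen, Nelson and Woodruff [9] replaced the dimension in its guarantee by a trace, using a weighted barrier. Reis and Rothvoss [23] derived sparsifiers from partial colorings. Lau, Wang and Zhou [19] made that argument deterministic and allowed exact linear constraints, using the walk of Pesenti and Vladu [22]. Lemmas 3 and 4 combine these techniques.

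**Lower Bounds.** Lower bounds for sparsifiers, such as [5], use the fact that many values of a quadratic form must be preserved. A selection need not preserve any such value, and its weights are arbitrary real numbers. We instead count the principal subspaces that a given subset can produce. The ingredients are classical: sign-pattern bounds [1], used in learning theory as in [16], and the entropy of the Grassmannian with a spiked Gaussian model, as in [4].

## 2 Optimal Weak Coreset

We first prove a sparsification result that respects linear constraints, and then reduce weak coresets to it. Both lower bounds come from one hard instance.

### 2.1 Spectral Sparsification with Exact Constraints

**Lemma 3 (Partial coloring).** *Let $u_1,\dots,u_s$ be vectors such that $B=\sum_iu_iu_i^\top\preceq2I$ and $\operatorname{tr}B\le T$, where $T>0$. Let $\mathcal H\subseteq\mathbb R^s$ be a subspace of codimension at most $s/4-3$. Then there is $\xi\in\mathcal H\cap[-1,1]^s$ with at least $s/2$ coordinates equal to $\pm1$ and*
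$$\Big\|\sum_i\xi_iu_iu_i^\top\Big\|_2\le1026\sqrt{T/s}.$$

*Proof.* Work in the span of the $u_i$, so that $B$ is positive definite. (If all $u_i$ vanish, run the walk below without the potential.) Write $Y(y)=\sum_iy_iu_iu_i^\top$. For a symmetric matrix $Z$, define
$$\Phi(Z)=\min_{t>\lambda_{\max}(Z)}\Big\{t+\tfrac1s\operatorname{tr}\big(B(tI-Z)^{-1}\big)\Big\}.$$
Then $\Phi(Z)\ge\lambda_{\max}(Z)$ and $\Phi(0)\le2\sqrt{T/s}$.

*One step.* Fix $Z$, and let $G=(tI-Z)^{-1}$ at the minimizing $t$. Stationarity gives $\operatorname{tr}(BG^2)=s$, and then Cauchy–Schwarz gives $\operatorname{tr}(BG)\le\sqrt{Ts}$.

Suppose $\|y\|\le\beta:=1/(2\sqrt{Ts})$, and let $Y=Y(y)$. The matrix $W=G^{1/2}YG^{1/2}$ has norm at most $\beta\operatorname{tr}(BG)\le\frac12$. Hence $I-W$ is positive definite and $(I-W)^{-1}\preceq I+W+2W^2$. Using the same $t$ for $Z+Y$,
$$\Phi(Z+Y)\le\Phi(Z)+\tfrac1s\operatorname{tr}(BGYG)+q(y),\qquad q(y)=\tfrac2s\operatorname{tr}(BGYGYG).$$
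The quadratic form $q$ is positive semidefinite. Since $B\preceq 2I$, its diagonal entries satisfy
$$q(e_i)\le\tfrac4s\,(u_i^\top Gu_i)(u_i^\top G^2u_i).$$
At most $s/16$ indices have $u_i^\top Gu_i>16\sqrt{T/s}$. Restricted to the other coordinates, $q$ has trace at most $64\sqrt{T/s}$. So at most $s/16$ eigenvalues of this restriction exceed $1024\sqrt{T/s}/s$. One more linear condition removes the first-order term. Thus, on a subspace of codimension at most $s/8+1$,
$$\Phi(Z+Y(y))\le\Phi(Z)+1024\sqrt{T/s}\;\frac{\|y\|^2}{s}\qquad\text{whenever }\|y\|\le\beta. \tag{1}$$

*The walk.* Start at $\xi=0$, and call a coordinate frozen when it equals $\pm1$. While fewer than $s/2$ coordinates are frozen, choose a nonzero $y\in\mathcal H$ that vanishes on them, is orthogonal to $\xi$, and lies in the subspaces of (1) for both $Z=Y(\xi)$ and $Z=-Y(\xi)$. Such a $y$ exists, because the number of linear conditions is less than
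$$(s/4-3)+s/2+1+2(s/8+1)=s .$$
Scale $y$ to be as long as possible subject to $\|y\|\le\beta$ and $\xi+y\in[-1,1]^s$, and add it to $\xi$.

Each step freezes a coordinate or increases $\|\xi\|^2$ by $\beta^2$, so there are at most $s+4Ts^2$ steps. The squared lengths of the steps sum to $\|\xi\|^2\le s$. By (1), both $\Phi(Y(\xi))$ and $\Phi(-Y(\xi))$ are at most $1026\sqrt{T/s}$ at the end. ∎

**Lemma 4 (Constrained sparsification).** *Suppose that $\sum_{i=1}^nv_iv_i^\top\preceq I$ and $\sum_i\|v_i\|^2\le T$, where $T>0$. Let $A\in\mathbb R^{L\times n}$ and $0<\delta\le1$. Then there is $w\ge0$ of size $O(1+L+T/\delta^2)$ such that*
$$Aw=A\mathbf 1,\qquad\Big\|\sum_i(w_i-1)v_iv_i^\top\Big\|_2\le\delta .$$

*Proof.* Put $m=\max\{4L+16,\ 8000^2\,T/\delta^2\}$ and start from $w=\mathbf 1$. While $w$ has size $s>m$, apply Lemma 3 on its support, with $u_i=\sqrt{w_i}\,v_i$ and
$$\mathcal H=\Big\{\xi:\ \sum_i\xi_iw_iAe_i=0,\ \ \sum_i\xi_i\|u_i\|^2=0\Big\}.$$
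This subspace has codimension at most $L+1\le s/4-3$. After replacing $\xi$ by $-\xi$ if necessary, at least $s/4$ coordinates equal $-1$. Update $w_i\leftarrow w_i(1+\xi_i)$.

The update preserves $Aw$ and $\sum_iw_i\|v_i\|^2$, and it multiplies the size by at most $3/4$. At every stage the accumulated spectral error is therefore at most
$$1026\sqrt{T/m}\,\sum_{j\ge0}(3/4)^{j/2}\le8000\sqrt{T/m}\le\delta .$$
In particular $\sum_iw_iv_iv_i^\top\preceq2I$ throughout, as Lemma 3 requires. ∎

### 2.2 Weak Coresets from Sparsification

Fix an integer $p\ge k$, and set
$$\rho=\ell^*/p,\qquad R=M+\rho I,\qquad E=M_w-M .$$
Let $F$ project onto the eigenvectors of $M$ with index $j>2p$, with $F=0$ if there are none. For these indices $p\lambda_j\le\ell^*$, so $\lambda_j\le\rho$ and $\|RF\|_2\le2\rho$.

Part (i) of the next theorem is essentially the argument of [8]. Part (ii) shows that matching the leading block of $M$ exactly gains a factor of order $k/p$ on near-optimal subspaces.

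**Theorem 5 (Coreset from a sparsifier).** *Suppose that $-\delta R\preceq E\preceq\delta R$ and $\operatorname{tr}(EF)=0$. Let $Q$ be any rank-$k$ projection.*

*(i) $|\ell_w(Q)-\ell(Q)|\le5\delta\,\ell(Q)$.*

*(ii) If also $(I-F)E(I-F)=0$, then $\ell_w(P)=\ell^*$ and*
$$|\ell_w(Q)-\ell(Q)|\le\frac{8\delta k}{p}\,\ell^*+2\delta\,\big(\ell(Q)-\ell^*\big).$$

*Proof.* (i) Let $\Pi$ project onto the sum of the ranges of $Q$ and $I-F$. Then
$$I-Q=(\Pi-Q)+F-\big(\Pi-(I-F)\big).$$
The first term is a projection of rank at most $2p$, and it is $\preceq I-Q$. The last is a projection of rank at most $k$, and it is $\preceq F$. Since $\operatorname{tr}(EF)=0$,
$$|\operatorname{tr}(E(I-Q))|\le\delta\big(\ell(Q)+2p\rho\big)+2\delta\rho k\le5\delta\,\ell(Q).$$

(ii) We have $\operatorname{tr}(E(I-P))=\operatorname{tr}(EF)+\operatorname{tr}(E(I-F-P))=0$, so $\ell_w(P)=\ell^*$. Put $\Delta=P-Q$. Then $\ell_w(Q)-\ell(Q)=\operatorname{tr}(E\Delta)$.

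We first express the excess loss $a=\ell(Q)-\ell^*$ by a standard identity (see [24]). Work in the eigenbasis of $M$, and let $g_i=|\lambda_i-\lambda_k|$. Because $P$ and $Q$ are projections, $(\Delta^2)_{ii}$ equals $\Delta_{ii}$ for $i\le k$ and $-\Delta_{ii}$ for $i>k$. Since $\operatorname{tr}\Delta=0$,
$$a=\sum_i(\lambda_i-\lambda_k)\Delta_{ii}=\sum_{i,j}g_i\Delta_{ij}^2 .$$
For $j>2p$ and any $i$, we have $\lambda_i+\rho\le g_i+g_j+2\rho$. Also $\|\Delta\|_F^2\le2k$. Therefore
$$\|F\Delta R^{1/2}\|_F^2=\sum_{j>2p}\sum_i(\lambda_i+\rho)\Delta_{ij}^2\le2a+4k\rho. \tag{2}$$

Next, the hypothesis gives $E=EF+FE(I-F)$. Transposing the second term inside the trace gives $\operatorname{tr}(E\Delta)=\operatorname{tr}\big(EF\Delta(2I-F)\big)$. Write $E=R^{1/2}\tilde ER^{1/2}$ with $\|\tilde E\|_2\le\delta$. Since $R$ commutes with $F$ and $\operatorname{rank}\Delta\le2k$,
$$|\operatorname{tr}(E\Delta)|\le\delta\,\|R^{1/2}F\|_2\,\|F\Delta R^{1/2}\|_*\,\|2I-F\|_2\le4\delta\sqrt{k\rho}\;\|F\Delta R^{1/2}\|_F .$$
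By (2), this is at most $8\delta\sqrt{k\rho\,(k\rho+a/2)}\le8\delta k\rho+2\delta a$. ∎

Combining Lemma 4 with Theorem 5 gives the construction.

> **Weak Coreset Algorithm**
>
> **Inputs:** $x_1,\dots,x_n\in\mathbb R^d$; rank $k$; accuracy $\varepsilon$.
>
> **Output:** weights $w\ge0$.
>
> 1. If $k>\varepsilon^{-2}$, set $p=k$ and $\delta=\varepsilon/15$, and impose the constraint $\operatorname{tr}(EF)=0$.
> 2. Otherwise set $p=\lceil(k/\varepsilon)^{2/3}\rceil$ and $\delta=1/(16\sqrt p)$, and impose the constraints $\operatorname{tr}(EF)=0$ and $(I-F)E(I-F)=0$.
> 3. Return the weights from Lemma 4 for the vectors $v_i=R^{-1/2}x_i$, the accuracy $\delta$, and these constraints.

**Theorem 6 (Weak coreset for PCA).** *For every data set, every $k<d$ and every $0<\varepsilon\le\frac12$, there is a weighted subset of size*
$$O\big(\min\{k/\varepsilon^2,\ (k/\varepsilon)^{4/3},\ d^2\}\big)$$
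*that is both a weak $\varepsilon$-coreset and an $\varepsilon$-selection.*

*Proof.* Carathéodory's theorem for cones gives $M_w=M$ with at most $d(d+1)/2$ points. For the other two terms we analyze the algorithm.

In both cases $p\ge k$. The vectors $v_i$ satisfy $\sum_iv_iv_i^\top\preceq I$ and
$$\sum_i\|v_i\|^2=\sum_{j:\lambda_j>0}\frac{\lambda_j}{\lambda_j+\rho}\le k+p\le2p .$$
The constraints are linear and homogeneous in $w-\mathbf 1$. So Lemma 4 applies with $T=2p$, and it yields $-\delta R\preceq E\preceq\delta R$.

If $k>\varepsilon^{-2}$, the size is $O(k/\varepsilon^2)$. By Theorem 5(i) every loss is preserved within a factor $1\pm\varepsilon/3$, which implies both claims.

If $k\le\varepsilon^{-2}$, there are $O(p^2)$ constraints and $T/\delta^2=O(p^2)$. So the size is $O((k/\varepsilon)^{4/3})$. Since $k/p^{3/2}\le\varepsilon$, Theorem 5(ii) gives
$$|\ell_w(Q)-\ell(Q)|\le\tfrac12\varepsilon\ell^*+\tfrac18a,\qquad a=\ell(Q)-\ell^*. \tag{3}$$
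If $Q$ minimizes $\ell_w$, then $\ell_w(Q)\le\ell_w(P)=\ell^*$, and (3) gives $a\le\frac47\varepsilon\ell^*$. So $w$ is an $\varepsilon$-selection.

If $Q$ is $(1+\varepsilon)$-optimal for $w$, then $\ell_w(Q)\le(1+\varepsilon)\ell^*$, and (3) gives $a\le2\varepsilon\ell^*$. The same bound on $a$ holds if $Q$ is $(1+\varepsilon)$-optimal for the full data. In either case the right side of (3) is at most $\frac34\varepsilon\ell^*\le\varepsilon\,\ell(Q)$. ∎

**Comments.**

1. The exponent $4/3$ comes from a balance. With $O(p^2)$ points we can match a block of order $2p$ exactly and also reach spectral accuracy $p^{-1/2}$. The resulting error is of order $k/p^{3/2}$.
2. The algorithm is deterministic and takes polynomially many steps. Each step consists of eigendecompositions, linear solves and one-dimensional convex minimizations, which we treat as exact.
3. Two further constraints enforce $\sum_iw_i=n$ and $\operatorname{tr}M_w=\operatorname{tr}M$ without changing the size bound. The subset then reproduces the unexplained fraction $\ell^*/\operatorname{tr}M$ within a factor $1\pm\varepsilon$.

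### 2.3 Lower Bound for Selection

We show that the reweightings of a small set of points produce few essentially different principal subspaces. We then plant a subspace that the full data reveal but that no small subset can reach. We use three published facts.

**Fact A** (Basu, Pollack and Roy [1], in degree two). Let $V\subseteq\mathbb R^N$ be a real algebraic set of dimension at most $m$, defined by polynomials of degree at most two. Then $s$ polynomials of degree at most two realize at most $2\cdot3^{N-1}\sum_{j=0}^m\binom sj4^j$ sign vectors on $V$.

**Fact B** (Szarek [25]; see Pajor [21]). For $D\ge2h$ and $0<t<1$, covering the rank-$h$ projections of $\mathbb R^D$ by Frobenius balls of radius $t\sqrt h$ requires at least $(c_0/t)^{h(D-h)}$ balls. Here $c_0>0$ is absolute.

**Fact C** (see [10]). If $g_1,\dots,g_n$ are independent standard Gaussian vectors in $\mathbb R^D$ and $n\ge D$, then $\|\frac1n\sum_ig_ig_i^\top-I\|_2=O(\sqrt{D/n})$ with probability at least $3/4$.

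Fact B implies a small-ball bound. There is an absolute $C_0\ge4$ such that, for a uniformly random rank-$h$ projection $P_0$, any fixed matrix $Z$ and any $t>0$,
$$\Pr\big[\|P_0-Z\|_F\le t\sqrt h\,\big]\le(C_0t)^{h(D-h)}. \tag{4}$$
Indeed, the event lies in a ball of radius $2t\sqrt h$ centered at a rank-$h$ projection. A maximal set of such projections at pairwise distance more than $4t\sqrt h$ is a cover. The balls of radius $2t\sqrt h$ around its members are disjoint and have equal measure.

We also fix a rule for breaking ties. Let $\Gamma=\operatorname{diag}(1,\dots,D)$. For a symmetric matrix $S$, the discriminant of $S+t\Gamma$ is a nonzero polynomial in $t$. So $S+t\Gamma$ has simple spectrum for all small $t>0$. Let $Q_r(S)$ be the limit, as $t\downarrow0$, of the projection onto its top $r$ eigenvectors. The limit exists by Rellich's theorem on analytic perturbations, and it projects onto $r$ leading eigenvectors of $S$.

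**Lemma 7 (Few principal subspaces).** *Fix $x_1,\dots,x_m\in\mathbb R^D$, integers $1\le r\le2h\le D$, and $0<\theta\le1$. If $K$ projections of the form $Q_r(M_w)$ have pairwise Frobenius distance more than $\theta\sqrt h$, then*
$$K\le(240/\theta)^{2m}e^{7hD}.$$

*Proof.* Assume $K\ge2$. The projections have Frobenius norm $\sqrt r\le\sqrt{2h}$, so their pairwise angles are at least $\theta/\sqrt2$. A uniformly random hyperplane through the origin of the space of symmetric matrices separates a given pair with probability at least $\theta/5$. Let $s=\lceil10\ln K/\theta\rceil$. By a union bound, there are symmetric matrices $H_1,\dots,H_s$ for which the $K$ sign vectors $(\operatorname{sign}\operatorname{tr}(H_lQ))_{l\le s}$ are distinct and have no zero entries.

Choose $t>0$ so small that each of the $K$ matrices $M_w+t\Gamma$ has simple spectrum and its top-$r$ projection has the same sign vector as $Q_r(M_w)$. Define a quadratic map from $\mathbb R^{m+r(D+1)}$ to $\mathbb R^{r(D+1)}$ by
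$$\Psi(w,z_1,\mu_1,\dots,z_r,\mu_r)=\Big((M_w+t\Gamma-\mu_jI)z_j,\ \ \|z_j\|^2-1\Big)_{j\le r}.$$
Each of the $K$ weight vectors, together with its top $r$ eigenpairs, is a zero of $\Psi$. At these zeros the derivative in $(z,\mu)$ is invertible, because the eigenvalues are simple.

By the inverse function theorem, for every sufficiently small $y$ the set $\Psi^{-1}(y)$ has a point close to each of these zeros. Hence the $s$ quadratics $\sum_jz_j^\top H_lz_j$ realize at least $K$ sign vectors on $\Psi^{-1}(y)$. By Sard's theorem we may take $y$ to be a regular value, and then $\Psi^{-1}(y)$ has dimension $m$.

Now apply Fact A, together with the bound
$$\sum_{j\le m}\binom sj\le\alpha^{-m}(1+\alpha)^s\le\alpha^{-m}e^{\alpha s}\qquad(0<\alpha\le1). \tag{5}$$
For $\alpha=\theta/20$ we have $e^{\alpha s}\le e^{1/20}\sqrt K$. Therefore
$$K\le3^{m+r(D+1)}(80/\theta)^m\sqrt K .$$
The claim follows from $r(D+1)\le3hD$ and $3^6<e^7$. ∎

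The factor $e^{7hD}$ does not depend on $\theta$, whereas the bound (4) improves as the radius shrinks. The next lemma exploits this.

**Lemma 8 (Hard block).** *There are absolute constants $\theta,c\in(0,1)$ with the following property. Let $h\ge1$ and $D\ge2h$ be integers, and let $\gamma=1/(2\sqrt h)$. Then there are a data set in $\mathbb R^D$ and a rank-$h$ projection $P_0$ such that*

*(a) $\|M-(I+\gamma P_0)\|_2\le\theta^2\gamma/32$;*

*(b) $\|Q_r(M_w)-P_0\|_F^2>\theta^2h$ for all $0\le r\le D$ and all $w\ge0$ of size at most $chD$.*

*Proof.* Define $\theta$ by $2C_0\theta=e^{-40}$. Draw $P_0$ uniformly. Given $P_0$, draw $n=C_1hD$ independent vectors from $N(0,I+\gamma P_0)$, and divide them by $\sqrt n$ to form the data. By Fact C, if $C_1$ is a large enough absolute integer, then (a) holds with probability at least $3/4$.

For (b) we may ignore the factor $1/\sqrt n$, since the weights absorb it. We may also assume $1\le r\le2h$, because otherwise $\|Q_r-P_0\|_F^2\ge|r-h|\ge h$. Put $c=1/\ln(480C_1/\theta)$ and $m=\lfloor chD\rfloor$. Fix a set $S$ of $m$ indices, and let $\mathcal E_S$ be the event that (b) fails for some $w$ supported in $S$. This event depends only on $P_0$ and the points in $S$.

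First consider the null model, in which these $m$ points are standard Gaussian and independent of $P_0$. Condition on the points. For each $r$, take a maximal family of projections $Q_r(M_w)$ at pairwise distance more than $\theta\sqrt h$. If $\mathcal E_S$ occurs, then $P_0$ is within $2\theta\sqrt h$ of a member of one of these families. Lemma 7 and (4), with $h(D-h)\ge hD/2$, give
$$\Pr\nolimits_{\rm null}[\mathcal E_S]\le2h\,(240/\theta)^{2m}e^{7hD}e^{-20hD}\le(240/\theta)^{2m}e^{-12hD}.$$

Next we change measure. The likelihood ratio of $N(0,1+\gamma)$ to $N(0,1)$ has second moment $(1-\gamma^2)^{-1/2}$ under the latter. So, for $P_0$ and the points in $S$, the likelihood ratio of the true model to the null model has second moment $(1-\gamma^2)^{-hm/2}\le2^m$. By Cauchy–Schwarz,
$$\Pr[\mathcal E_S]\le(480/\theta)^me^{-6hD}.$$

By (5) with $\alpha=1/C_1$, there are at most $C_1^me^{hD}$ sets $S$. So (b) fails with probability at most
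$$(480C_1/\theta)^me^{-5hD}\le e^{-4hD}<\tfrac14 .$$
Thus (a) and (b) hold together with positive probability. ∎

Distance from $P_0$ translates into loss. Suppose that $M$ and a projection $P_0$ satisfy the inequality in (a), and that the projection $Q$ has the same rank $r$ as $P_0$. Then $\operatorname{tr}(P_0(P_0-Q))=\frac12\|Q-P_0\|_F^2$ and $\|P_0-Q\|_*\le2r$. Hence
$$\operatorname{tr}\big(M(P_0-Q)\big)\ge\frac\gamma2\|Q-P_0\|_F^2-\frac{\theta^2\gamma r}{16}. \tag{6}$$
From now on let $\kappa=\theta^2/64$.

**Theorem 9 (Lower bound for selection).** *For every $k\ge1$ and $0<\varepsilon\le\frac12$, there is a data set on which every $\varepsilon$-selection has size*
$$\Omega\big(\min\{k/\varepsilon^2,\ k^{3/2}/\varepsilon\}\big).$$
*For $\varepsilon\le\kappa/2$, the same bound holds for the weaker requirement that every minimizer $Q$ of $\ell_w$ satisfy $\ell(Q)\le\ell^*+\varepsilon\operatorname{tr}M$.*

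*Proof.* If $\varepsilon>\kappa/2$, the claimed bound is $\Omega(k)$. Take the data $e_1,\dots,e_k$ in any dimension $d>k$, so that $\ell^*=0$. If $w_i=0$, then replacing $e_i$ by $e_{k+1}$ gives a subspace with $\ell_w=0$ and $\ell=1$. So all $k$ points are needed.

Now let $\varepsilon\le\kappa/2$, and set
$$h=\min\big\{k,\ \lfloor\kappa^2/(4\varepsilon^2)\rfloor\big\},\qquad D=\lfloor\kappa\sqrt h/\varepsilon\rfloor,\qquad b=\lfloor k/h\rfloor .$$
Then $D\ge2h$ and $bh\ge k/2$. Place $b$ copies of the data of Lemma 8 in mutually orthogonal blocks. Add a last block of dimension $k-bh$, consisting of $k-bh$ orthogonal points of squared norm $1+\gamma$.

Let $P_0$ now denote the direct sum of the $b$ planted projections and the identity on the last block. It has rank $k$, and the inequality in (a) holds for the combined data. The total dimension is at most $kD/h$ and $\|M\|_2\le 2$, so $\operatorname{tr}M\le2kD/h$.

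Let $w$ have size at most $ckD/4$, which is at most $cbhD/2$. Then at least $b/2$ of the copies carry at most $chD$ nonzero weights each. The matrix $M_w$ is block diagonal. So some minimizer $Q$ of $\ell_w$ is a direct sum of projections $Q_r(\cdot)$ of its blocks, with $r$ depending on the block. By (b),
$$\|Q-P_0\|_F^2>\theta^2hb/2\ge\theta^2k/4 .$$
Since $\ell^*\le\ell(P_0)$, inequality (6) gives
$$\ell(Q)-\ell^*>\frac{\theta^2\gamma k}{16}\ge\frac{\kappa\sqrt h}{D}\operatorname{tr}M\ge\varepsilon\operatorname{tr}M\ge\varepsilon\ell^* .$$
So more than $ckD/4=\Omega(k\sqrt h/\varepsilon)$ points are needed, which is the stated bound. ∎

**Comments.**

1. Nothing is assumed about the weights beyond nonnegativity, and $M_w$ need not resemble $M$.
2. For $k\ge\varepsilon^{-2}$ and small $\varepsilon$, the $O(k/\varepsilon^2)$ bounds of [8] and [12] are therefore optimal among all methods that run PCA on a weighted subset.

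Applying Theorem 9 to features instead of examples separates two approaches to sparse PCA. Let the columns of $X$ be the features. A linear encoder $H$ with $k$ columns has loss $\|X-XH(XH)^\dagger X\|_F^2$, and the smallest possible loss is that of PCA.

**Corollary 10 (Feature selection followed by PCA).** *Let $k\ge\varepsilon^{-2}$, and require a loss within a factor $1+\varepsilon$ of that of PCA. An encoder that selects features, rescales them and applies PCA with arbitrary tie-breaking needs $\Omega(k/\varepsilon^2)$ features in the worst case. A general linear encoder needs only $O(k/\varepsilon)$.*

*Proof.* Treat the columns of $X$ as data points, with the squared scale factors as weights. For the first kind of encoder, the range of $XH$ lies in the range of the minimizer $Q$ of $\ell_w$ that PCA chooses. Its loss is thus at least $\ell(Q)$, and Theorem 9 applies. For the second claim, Magdon-Ismail and Boutsidis [20] prove that every $X$ has an encoder with $O(k/\varepsilon)$ nonzero rows whose loss is at most $1+\varepsilon$ times that of PCA. ∎

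### 2.4 Lower Bound for Weak Coresets

Whitening the hard block gives isotropic data on which every small subset overstates the explained variance.

**Theorem 11 (Lower bound for weak coresets).** *For every $k\ge1$, $d\ge4k$ and $0<\varepsilon\le\frac12$, there is a data set in $\mathbb R^d$ on which every weak $\varepsilon$-coreset has size*
$$\Omega\big(\min\{k/\varepsilon^2,\ (k/\varepsilon)^{4/3},\ d^2\}\big).$$
*For $\varepsilon\le\kappa/16$, the same bound holds for every $w\ge0$ with $M_w\ne0$ and*
$$\frac{\ell_w^*}{\operatorname{tr}M_w}\ge(1-2\varepsilon)\frac{\ell^*}{\operatorname{tr}M}. \tag{7}$$

*Proof.* If $\varepsilon>\kappa/16$, it suffices to prove $\Omega(k)$, and the example $e_1,\dots,e_k$ above does so. Otherwise put $\eta=16\varepsilon/\kappa\le1$ and
$$h=\big\lfloor\min\{\eta^{-2},\ (k/\eta)^{2/3},\ d/4\}\big\rfloor,\qquad b=\lceil k/h\rceil,\qquad d_0=2hb .$$
Then $2k\le d_0\le4\max\{k,h\}\le d$, and $d_0\sqrt h\le4k/\eta$.

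*One block.* Take the data of Lemma 8 with $D=2h$. Denote their matrices by $N$ and $N_w$, in place of $M$ and $M_w$. Let $w$ have size at most $2ch^2$, and let $Q=Q_h(N_w)$. By (b), (6) and the inequality $\operatorname{tr}(N_w(P_0-Q))\le0$,
$$\frac{\theta^2\sqrt h}{8}<\operatorname{tr}\big(N(P_0-Q)\big)\le\operatorname{tr}\big((N-N_w)(P_0-Q)\big)\le\|N-N_w\|_* .$$
Multiply the points by $N^{-1/2}$, so that their outer products sum to $I$. Since $\|N\|_2\le2$, every such $w$ satisfies
$$\|N^{-1/2}N_wN^{-1/2}-I\|_*>\theta^2\sqrt h/16. \tag{8}$$

*The data.* Take $b$ mutually orthogonal copies of the whitened block. They span a subspace $\mathbb R^{d_0}\subseteq\mathbb R^d$, and we work inside it. There $M=I$ and $\ell^*=d_0-k$.

Let $w$ have size at most $cbh^2$, with $M_w\neq0$. Condition (7) is invariant under scaling $w$, so assume $\operatorname{tr}M_w=d_0$. At least $b/2$ blocks carry at most $2ch^2$ nonzero weights each. By (8), the traceless matrix $E=M_w-I$ satisfies
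$$\|E\|_*>\theta^2b\sqrt h/32=\kappa d_0/\sqrt h .$$

The $k$ largest eigenvalues of $E$ sum to at least $\frac{k}{2d_0}\|E\|_*$. To see this, note that the positive eigenvalues sum to $\|E\|_*/2$. If there are at least $k$ of them, the claim follows by averaging. Otherwise the $d_0-k\ge d_0/2$ smallest eigenvalues are nonpositive and carry at least half of the negative mass. The top $k$ then sum to at least $\|E\|_*/4$, which suffices. Consequently
$$\ell_w^*<\ell^*-\frac{\kappa k}{2\sqrt h}\le\ell^*-2\varepsilon d_0\le(1-2\varepsilon)\ell^*,$$
and (7) fails.

So (7) requires more than $cbh^2\ge c\max\{kh,h^2\}$ points. This is the stated bound: use $kh$ if the first term attains the minimum in the definition of $h$, and $h^2$ otherwise.

*Weak coresets satisfy (7).* Let $w$ be a weak $\varepsilon$-coreset for these data, with no normalization. Every rank-$k$ projection inside $\mathbb R^{d_0}$ is optimal for the data, so its loss under $w$ lies between $(1-\varepsilon)\ell^*$ and $(1+\varepsilon)\ell^*$. Taking the minimum gives $\ell_w^*\ge(1-\varepsilon)\ell^*>0$. Averaging over a uniformly random such projection gives $\operatorname{tr}M_w\le(1+\varepsilon)d_0$. These two inequalities imply (7). ∎

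## 3 Discussion

Spanning a near-optimal subspace takes $\Theta(k/\varepsilon)$ data points. Making PCA return such a subspace takes $\Theta(k/\varepsilon^2)$ once $k\ge\varepsilon^{-2}$, even when the points and weights are chosen with knowledge of the answer. Below that threshold the quadratic dependence on $1/\varepsilon$ is unnecessary, and the optimal weak coreset has size $\Theta((k/\varepsilon)^{4/3})$.

One case remains open. When $k<\varepsilon^{-2}$ and the subset is free to misreport the loss, the optimal size lies between $\Omega(k^{3/2}/\varepsilon)$ and $O((k/\varepsilon)^{4/3})$. By Theorem 11, any construction that improves the upper bound must sometimes exaggerate the explained variance.
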